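# Determinantal sampling in nearly linear time via batched reverse iterative volume sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a positive semidefinite $n\times n$ matrix $L$, we want to draw a subset $S$ with probability proportional to $\det(L_S)$. Standard samplers factor a matrix at least as large as the sample. We show that this can be avoided. If the entries of $L$ are bounded, a sample with total variation error $\delta$ can be drawn in time nearly linear in the size of the input and polylogarithmic in $1/\delta$. Nothing is assumed about the rank, the condition number or the sparsity pattern. For arbitrary $L$, time $\tilde O(n+(\operatorname{tr}L)^2)$ suffices.

The proof rests on a new expectation bound. The sampled matrix $L_S$ may be very badly conditioned. However, it dominates a diagonal matrix whose small entries are so rare that coordinate descent solves systems in $L_S$ in nearly linear expected time.

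As a consequence, we obtain faster algorithms for volume sampling and for the unbiased regression estimators built on it.

## 1 Introduction

Let $X\in\mathbb R^{d\times n}$ have columns $x_1,\dots,x_n$, and let $L=X^\top X$. The determinantal point process $\mathrm{DPP}(L)$ selects $S\subseteq[n]$ with probability
$$P(S)=\frac{\det(L_S)}{\det(I+L)},$$
where $L_S$ is the principal submatrix indexed by $S$. When $X$ has rank $d$, conditioning on $|S|=d$ gives volume sampling. Dereziński and Warmuth [11] studied the least squares solution computed from the labels of a volume sample. It is an unbiased estimate of the full solution, and its expected loss is at most $d+1$ times the optimum. They also introduced reverse iterative sampling, which deletes one column at a time while updating a matrix inverse.

Faster samplers followed, but the best general bounds still contain the cost $k^\omega$ of factoring a matrix of the sample size $k$. Here $\omega$ is the exponent of matrix multiplication. Regression itself has no such cost: if $L$ has bounded entries, coordinate descent solves the ridge system $(I+L)z=y$ in nearly linear time. Is it harder to choose the sample than to solve the whole regression problem? We show that it is not, up to logarithmic factors, for any kernel with bounded entries.

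Throughout, $L$ is real, symmetric and positive semidefinite. It is given in one of two formats:

- as a list of its nonzero entries, or
- as $\Delta\pm X^\top X$, with $\Delta$ diagonal and $X$ given by its nonzero entries.

Let $c_i$ be one plus the number of nonzeros in column $i$ of $L$ or of $X$, respectively, and put
$$W=\sum_{i=1}^n c_i\,(1+L_{ii}).$$
We count operations on real numbers, including square roots, rounding, and uniform or Gaussian random draws. We write $\|z\|_A^2=z^\top Az$.

**Theorem 1.** *For $\delta\in(0,1/2)$, there is an algorithm with expected running time $W\log^{O(1)}(W/\delta)$ that can be coupled with $S\sim\mathrm{DPP}(L)$ so that the following holds with probability at least $1-\delta$. The algorithm outputs $S$ and, when given labels $y_S$, outputs a vector $z$ with*
$$\|z-L_S^{-1}y_S\|_{L_S}\le\delta\,\|L_S^{-1}y_S\|_{L_S}.$$

If the entries are bounded, as for every normalized kernel, $W$ is proportional to the input size. The time is then $\tilde O(n^2)$ for a dense kernel, which is optimal, and $\tilde O(n)$ for a kernel with $O(n)$ nonzeros. Both bounds hold even when the sample has $\Theta(n)$ elements. The notation $\tilde O$ hides logarithmic factors like those in Theorem 1.

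The main obstacle is that sampled matrices are ill conditioned. Let $L$ consist of $n/2$ blocks of size $2\times 2$, with diagonal entries $1$ and off-diagonal entries $1-1/n$. With constant probability some block is selected in full. Then $L_S$ has condition number $\Omega(n)$ under every symmetric diagonal scaling. So a reduction from sampling to linear systems does not by itself give a fast algorithm.

We use a different measure of difficulty. A *minorant* of a positive definite matrix $A$ is a positive definite diagonal matrix $D\preceq A$. Define its *price*, and the least possible price, by
$$\Phi(A,D)=\sum_i c_i\sqrt{A_{ii}/D_{ii}},\qquad \Phi(A)=\min_D\Phi(A,D).$$
Submatrices inherit the numbers $c_i$. Up to a logarithm, the price bounds the running time of accelerated coordinate descent. Our central result, Theorem 4, says that for every positive definite $L$,
$$\mathbb E\big[\Phi(L_S)\big]\le O(\log^2 2n)\sum_i c_i\Big(L_{ii}+\frac1n\Big).$$
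Only the diagonal of $L$ appears on the right. The algorithm performs reverse iterative sampling in logarithmically many batches and carries a cheap minorant from each batch to the next.

## 2 Related Work

The classical sampler for determinantal processes starts from an eigendecomposition [16, 18]. For volume sampling of size $s\ge d$, the $O((n-s+d)nd)$ time of [11] was reduced to $O(nd^2)$ in [12]. Intermediate sampling [5, 8, 9] separates the dependence on $n$ from a polynomial in the rank or the sample size. Anari, Liu and Vuong [4] draw a first sample of size $k$ in time $\tilde O(nk^{\omega-1})$ and further samples in time $\tilde O(k^\omega)$. Li, Sra and Jegelka [21] exploit sparsity, but run a separate iterative computation at each step of a Markov chain. Nearly linear time was known for special structures such as spanning trees [3]. To our knowledge it was not known for general kernels with bounded entries, or even with bounded norm.

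Formula (2) below is the diagonal of an identity of Mutný, Dereziński and Krause [25], which is a regularized counterpart of the inverse formula in [11]. Lemma 2 is the usual ridge leverage score argument for Nyström approximation [24], run with the concentration inequality of Kyng and Song [19]. Theorem 4 comes from applying it first to the kernel and then to the inverse of a sampled matrix.

The algorithm uses several existing ideas. Accelerated coordinate descent is taken from [1, 20]. Recovering a sample from a sequence of noisy observations is stochastic localization [14], applied to determinantal processes in [2]. We generate the observations from a tiling of the torus by parallelepipeds. Closely related tilings were constructed by McDonough and by Doolittle and McDonough (see [13]), and zonotope tilings were used for sampling in [15]. Our search for a minorant is a simple relative of the semidefinite methods for diagonal preconditioning in [17]. The chain in Section 4.1 is a form of field dynamics [7], used for the same purpose as the domain sparsification of [4].

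## 3 Diagonal bounds for sampled matrices

A random set $R$ is *determinantal with marginal kernel* $K$ if $P(A\subseteq R)=\det(K_A)$ for all $A$. Our marginal kernels are always symmetric. We use three standard facts [18]:

- $\mathrm{DPP}(L)$ has marginal kernel $I-(I+L)^{-1}\preceq L$.
- Independent selection is determinantal, with a diagonal kernel.
- Keeping each element $i$ independently with probability $q_i$ changes $K$ into $Q^{1/2}KQ^{1/2}$, where $Q=\operatorname{diag}(q)$.

We write $C/R$ for the Schur complement of $C$ after the indices in $R$ are eliminated. For positive definite $C$,
$$(C^{-1})_{R^c}=(C/R)^{-1},\qquad (C_{R^c})^{-1}=C^{-1}/R.\tag{1}$$
Fix $\gamma=C_0\log^2(2n)\ge1$, where $C_0$ is a sufficiently large absolute constant. The following lemma turns information about diagonal entries into a matrix inequality.

**Lemma 2.** *Let $C$ be positive definite of order $m\le n$. Let $R$ be a determinantal subset of its indices, with $\pi_i=P(i\in R)>0$. With probability at least $1-1/(4n^2)$,*
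$$C/R\preceq\gamma\operatorname{diag}(C_{ii}/\pi_i)_{i\notin R}.$$

**Proof.** We use the following case of the main theorem of [19]. Let $\xi$ be the indicator vector of a strongly Rayleigh random set of fixed size $k$. Let $0\preceq Y_i\preceq\rho I$ be $m\times m$ matrices with $\|\mathbb E\sum_i\xi_iY_i\|\le1$. Then, for an absolute constant $c>0$,
$$P\Big(\Big\|\sum_i(\xi_i-\mathbb E\xi_i)Y_i\Big\|\ge\tfrac12\Big)\le 2m\exp\Big(-\frac{c}{\rho\log 2k}\Big).$$
This applies to $R$ with $k=m$. Indeed, its marginal kernel $K$ is the upper left block of the rank $m$ projection
$$\begin{pmatrix}K&\sqrt{K-K^2}\\ \sqrt{K-K^2}&I-K\end{pmatrix}.$$
The determinantal set of this projection has size $m$ and is strongly Rayleigh [6]. We assign zero matrices to the added indices.

Write $C=V^\top V$ with $V$ square. Let $v_i$ be the $i$th column of $V$ scaled to unit length, and let $H=\sum_i\pi_iv_iv_i^\top$. Apply the inequality to
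$$Y_i=(H+\gamma I)^{-1/2}v_iv_i^\top(H+\gamma I)^{-1/2},\qquad\rho=1/\gamma.$$
With the claimed probability,
$$H\preceq2\sum_{i\in R}v_iv_i^\top+\gamma I.$$
Let $\Pi$ project onto the orthogonal complement of $\{v_i:i\in R\}$. Then $\Pi H\Pi\preceq\gamma I$. Since $H=VGV^\top$ with $G=\operatorname{diag}(\pi_i/C_{ii})$, this says $\|\Pi VG^{1/2}\|^2\le\gamma$. Equivalently, $V^\top\Pi V\preceq\gamma G^{-1}$. The restriction of $V^\top\Pi V$ to $R^c$ is $C/R$. ∎

### 3.1 Reverse iterative sampling in batches

Draw $S\sim\mathrm{DPP}(L)$ and independent uniform marks $u_i\in[0,1]$. For $p_j=2^{-j}$, define
$$T_j=S\cup\{i:u_i\le p_j\}.$$
These sets decrease from $T_0=[n]$ to $S$, and $P(T_j\ne S)\le np_j$. Each $T_j$ has the regularized volume sampling distribution of [8]. The sequence can be generated without knowing $S$.

**Lemma 3.** *For $j\ge1$, the set $T_j$ has law $\mathrm{DPP}\big((L+p_jI)/(1-p_j)\big)$. Given $T_0,\dots,T_{j-1}$, it has law $\mathrm{DPP}(I+L_{T_{j-1}}/p_j)$ on the ground set $T_{j-1}$.*

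**Proof.** Expansion in principal minors gives $\sum_{S\subseteq T}\det(L_S)\,p^{|T|-|S|}=\det(L_T+pI)$. Hence
$$P(T_j=T)=\frac{\det(L_T+p_jI)}{\det(I+L)}\,(1-p_j)^{n-|T|},$$
which is the first claim. Since $p_{l-1}-p_l=p_l$, a nested sequence $T_0,\dots,T_j$ has probability
$$\frac{\det(L_{T_j}+p_jI)}{\det(I+L)}\prod_{l=1}^jp_l^{|T_{l-1}|-|T_l|}.$$
As a function of $T_j$, this is proportional to $\det(I+L_{T_j}/p_j)$. ∎

### 3.2 An expectation bound for the price

If $T\sim\mathrm{DPP}(B)$ with $B$ positive semidefinite, Cramer's rule gives
$$\mathbb E\big[\mathbf 1_{i\in T}\,(B_T^{-1})_{ii}\big]\le\sum_{T\ni i}\frac{\det(B_{T\setminus\{i\}})}{\det(I+B)}=P(i\notin T)\le1.\tag{2}$$
Here and below, $B_T^{-1}$ means $(B_T)^{-1}$. We strengthen this entrywise bound to a bound in the semidefinite order.

**Theorem 4.** *Let $B$ be positive definite of order $n$, and let $T\sim\mathrm{DPP}(B)$. For any positive numbers $c_i$,*
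$$\mathbb E[\Phi(B_T)]\le6\gamma\sum_{i=1}^nc_i\Big(B_{ii}+\frac1n\Big).$$

In general, bounding a positive definite matrix by its diagonal loses a factor of $n$. For $B_T^{-1}$, the loss comes from near dependencies that involve many columns. Deleting columns at random destroys such dependencies. We will therefore represent $T$ as the result of random deletions from a larger determinantal set. This is possible when $B$ has a diagonal upper bound, so we treat that case first.

**Lemma 5.** *Let $B$ have order at most $n$, with $0\prec B\preceq\operatorname{diag}(\Lambda_i)$ and all $\Lambda_i\ge1$. Then $T\sim\mathrm{DPP}(B)$ can be coupled with a random vector $a\ge0$ so that $\mathbb Ea_i\le9\gamma\Lambda_i$ and, with probability at least $1-1/(4n^2)$,*
$$B_T^{-1}\preceq\operatorname{diag}(a_i)_{i\in T}.$$

**Proof.** Put $\varepsilon_i=1/(2\Lambda_i)$ and $E=\operatorname{diag}(\varepsilon_i)$. Then $E\preceq B^{-1}/2$, so $C=(B^{-1}-E)^{-1}$ satisfies $0\prec C\preceq2B$. Draw
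$$U\sim\mathrm{DPP}(B'),\qquad B'=(I+E)^{1/2}C(I+E)^{1/2}.$$
The marginal kernels $K$ of $\mathrm{DPP}(B)$ and $K'$ of $\mathrm{DPP}(B')$ satisfy
$$K'^{-1}=I+B'^{-1}=(I+E)^{-1/2}(I+B^{-1})(I+E)^{-1/2}.$$
Thus $K'=(I+E)^{1/2}K(I+E)^{1/2}$. Form $R\subseteq U$ by selecting each element independently with probability
$$\pi_i=\frac{\varepsilon_i}{1+\varepsilon_i}\ge\frac1{3\Lambda_i}.$$
Then $T=U\setminus R$ has marginal kernel $K$, so $T\sim\mathrm{DPP}(B)$.

By (1), $B_T^{-1}=B_U^{-1}/R$. Conditionally on $U$, apply Lemma 2 to $B_U^{-1}$. This gives the required matrix inequality with
$$a_i=3\gamma\Lambda_i\,\mathbf 1_{i\in U}\,(B_U^{-1})_{ii}.$$
Finally,
$$(B_U^{-1})_{ii}\le2(C_U^{-1})_{ii}=2(1+\varepsilon_i)\big((B'_U)^{-1}\big)_{ii}\le3\big((B'_U)^{-1}\big)_{ii}.$$
Formula (2) for $B'$ now gives $\mathbb Ea_i\le9\gamma\Lambda_i$. ∎

A kernel with bounded entries may have norm of order $n$, so Lemma 5 alone is too weak. We obtain a good diagonal upper bound by conditioning on half of the sample.

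**Proof of Theorem 4.** Let $K$ be the marginal kernel of $T$. Split $T$ into $R$ and $R'$ by independent fair coins. Then $R$ is determinantal with marginal kernel $K/2$. Given $R$, the probability of $R'$ is proportional to $2^{-|R'|}\det(B_{R\cup R'})$. Hence
$$R'\mid R\ \sim\ \mathrm{DPP}\big(\tfrac12(B/R)\big).$$
Put $\Lambda_i=\gamma B_{ii}/K_{ii}$, which is at least $1$ because $K\preceq B$. By Lemma 2, $\frac12(B/R)\preceq\operatorname{diag}(\Lambda_i)_{i\notin R}$ except with probability $1/(4n^2)$.

When this holds, apply Lemma 5 conditionally on $R$ to get a vector $a'$. Set its remaining coordinates to zero, and set $a'=0$ when the bound fails. Then $\mathbb Ea'_i\le9\gamma\Lambda_i$. By (1), except with probability $1/(2n^2)$,
$$2\,(B_T^{-1})_{R'}=\big(\tfrac12(B/R)_{R'}\big)^{-1}\preceq\operatorname{diag}(a'_i)_{i\in R'}.$$

Exchanging $R$ and $R'$ gives a vector $a''$ for the other block. We realize both vectors on one probability space by drawing them independently given $(R,R')$. A positive semidefinite matrix with two diagonal blocks is at most twice its block diagonal part. So, outside an event $F$ of probability at most $1/n^2$,
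$$B_T^{-1}\preceq\operatorname{diag}(a_i)_{i\in T},\qquad a=a'+a''.$$
Outside $F$, the matrix $\operatorname{diag}(1/a_i)_{i\in T}$ is therefore a minorant of $B_T$. By Cauchy–Schwarz,
$$\mathbb E\big[\mathbf 1_{i\in T}\sqrt{B_{ii}a_i}\big]\le\sqrt{B_{ii}K_{ii}\,\mathbb Ea_i}\le\sqrt{18\gamma B_{ii}K_{ii}\Lambda_i}\le5\gamma B_{ii}.$$

On $F$ we use the general bound $B_T^{-1}\preceq n\operatorname{diag}\big((B_T^{-1})_{ii}\big)$. Cauchy–Schwarz and (2) give
$$\mathbb E\Big[\mathbf 1_F\mathbf 1_{i\in T}\sqrt{nB_{ii}(B_T^{-1})_{ii}}\Big]\le\sqrt{nB_{ii}P(F)}\le\sqrt{B_{ii}/n}\le B_{ii}+\frac1n.$$
Multiply the last two bounds by $c_i$ and sum over $i$. ∎

## 4 Regression and volume sampling without factorization

Before proving Theorem 1 we draw its consequences. Let $r$ bound the number of nonzeros in a column of $X$, and let $\operatorname{nnz}(X)$ be their total number. Let $w^*(S)=(X_S^\top)^+y_S$ be the minimum norm least squares solution on the sampled columns.

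For $S\sim\mathrm{DPP}(X^\top X/\lambda)$, the vector $w^*(S)$ is an unbiased estimate of the ridge solution $(XX^\top+\lambda I)^{-1}Xy$ [10, 25]. It equals $X_SL_S^{-1}y_S/\lambda$. So with probability $1-\delta$, Theorem 1 produces this estimator to relative Euclidean error $\delta$, in expected time
$$\tilde O\big(n+\operatorname{nnz}(X)+r\|X\|_F^2/\lambda\big).$$

The unregularized distribution of [11] is also covered. Size $s$ volume sampling chooses a set of $s\ge d$ columns with probability proportional to $\det(X_SX_S^\top)$.

**Corollary 6.** *Let $X$ have rank $d$, and let $d\le s\le n$. Size $s$ volume sampling can be performed with total variation error $\delta$ within each of the following expected times.*

*(a) $\tilde O\big(n+\operatorname{nnz}(X)+r\tau\|X\|_F^2\big)$, given any $\tau\ge\|X^+\|_F^2$. For $s=d$ this includes computing $w^*(S)$ to relative error $\delta$, with probability $1-\delta$.*

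*(b) $\tilde O\big((n+\operatorname{nnz}(X))\frac{n-d+1}{s-d+1}\big)$, if $XX^\top=I$.*

For a well conditioned $X$, part (a) replaces the usual $d^\omega$ term by $rd^2$. The overhead in part (b) is the factor that appears in the second moment formula of [11].

**Proof.** By [11], $\sum_{i\in S}\det(X_{S\setminus\{i\}}X_{S\setminus\{i\}}^\top)=(|S|-d)\det(X_SX_S^\top)$. So adding a uniformly random new index to a volume sample gives a volume sample of the next size. It is therefore enough to obtain, with constant probability, a volume sample whose size lies between $d$ and $s$. We repeat the attempt $O(\log(1/\delta))$ times, with a correspondingly smaller error in Theorem 1.

For (a), take $L=\tau X^\top X$. With $\sigma_j$ the singular values of $X$,
$$P(|S|=d)=\prod_{j=1}^d\big(1+1/(\tau\sigma_j^2)\big)^{-1}\ge e^{-1}.$$
On this event $S$ is volume sampled.

For (b), take $p=\frac{s-d+1}{2(n-d+1)}$ and $L=\frac{1-p}{p}(I-X^\top X)$. Draw $R\sim\mathrm{DPP}(L)$ and let $S=[n]\setminus R$. We have
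$$\det\big((I-X^\top X)_R\big)=\det(I-X_RX_R^\top)=\det(X_SX_S^\top),$$
so $S$ is volume sampled given its size. Also $|S|-d\ge0$ has mean $p(n-d)$. Markov's inequality gives $P(|S|\le s)\ge1/2$. ∎

In kernel methods the entries of $L$ are often computed on demand. When the trace is small, most of them need not be read.

**Theorem 7.** *Suppose each entry of $L$ can be read in constant time. Then $\mathrm{DPP}(L)$ can be sampled with total variation error $\delta$ in expected time $\tilde O\big(n+(\operatorname{tr}L)^2\big)$.*

The expected sample size $k$ satisfies $\operatorname{tr}L\le(1+\|L\|)k$. For kernels of bounded norm, the time is thus $\tilde O(n+k^2)$. The quadratic term cannot be improved.

**Proposition 8.** *Suppose an algorithm with entry access has total variation error at most $1/16$ on all $m\times m$ kernels with unit diagonal and norm at most $2$. On input $I$, it reads $\Omega(m^2)$ entries in expectation.*

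**Proof.** The event $\{i,j\}\subseteq S$ has probability $1/4$ for the kernel $I$, and probability $0$ for $I+e_ie_j^\top+e_je_i^\top$. The two runs agree until entry $(i,j)$ or $(j,i)$ is read. For each pair, this must therefore happen with probability at least $1/8$. ∎

### 4.1 Proof of Theorem 7

Discard the indices with $L_{ii}=0$. Let $q_i=\min(1,4L_{ii})$ and $\tilde L_{ij}=L_{ij}/\sqrt{q_iq_j}$. Consider the following Markov step from a set $S$. Add each index $i$ independently with probability $q_i$, obtaining $U\supseteq S$. Then draw the next state from $\mathrm{DPP}(\tilde L_U)$. If $S\sim\mathrm{DPP}(L)$, this is exactly the conditional law of $S$ given $U$. Hence $\mathrm{DPP}(L)$ is stationary.

Couple the steps from $S$ and $S\cup\{j\}$ by using the same added indices. Either the intermediate sets coincide, or they are $U$ and $U\cup\{j\}$ with $q_j<1$. In the second case $\tilde L_{jj}=1/4$, so the sample from the larger set contains $j$ with probability at most $1/4$.

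- Given that it omits $j$, its law is $\mathrm{DPP}(\tilde L_U)$, and we make the two samples equal.
- Given that it contains $j$, its other elements have law $\mathrm{DPP}(\tilde L_{U\cup\{j\}}/\{j\})$. Determinantal sets are negatively associated [23], so this law is stochastically dominated by $\mathrm{DPP}(\tilde L_U)$. We can therefore couple the two sets to be nested. Their marginal kernels differ by a matrix of rank and norm at most one, so their expected sizes differ by at most one.

The expected Hamming distance after the step is at most $\frac14(1+1)=\frac12$. By path coupling, $t=\lceil\log_2(2n/\delta)\rceil$ steps from $\emptyset$ give total variation error at most $\delta/2$.

We perform each step by writing out $\tilde L_U$ and applying Theorem 1 with error $\delta/(2t)$. For this matrix, $W\le(|U|+1)(2|U|+\operatorname{tr}L)$. Every $U$ lies in the union of the $t$ independently added sets. The size of this union is a sum of independent indicators with mean at most $4t\operatorname{tr}L$. Hence $\mathbb E|U|^2=\tilde O(1+(\operatorname{tr}L)^2)$, and the time bound follows. ∎

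## 5 Nearly linear time algorithm

In this section $A$ is positive definite and has the form $\alpha L_T$ plus a diagonal matrix. Its order is $m$, and $\beta\in(0,1/2)$ is a failure probability. We are given a minorant $D_0$ of $A$ with price $\Phi_0=\Phi(A,D_0)\ge m$. The algorithm needs three subroutines.

**Lemma 9 (solving).** *Given $b$ and $\zeta\in(0,1)$, we can find $z$ such that $\|z-A^{-1}b\|_A\le\zeta\|A^{-1}b\|_A$ with probability at least $1-\beta$. The expected time is $O(\Phi_0\log\frac1{\zeta\beta})$.*

**Lemma 10 (sampling).** *We can sample $\mathrm{DPP}(A)$ with total variation error $\beta$ in expected time $O(\Phi_0\log^3(m/\beta))$.*

**Lemma 11 (improving a minorant).** *In expected time $\Phi_0\log^{O(1)}(\Phi_0/\beta)$, we can find a diagonal $D$ with $0<D_{ii}\le A_{ii}$. With probability at least $1-\beta$, it is a minorant of price $O(\log^2 2\Phi_0)\,\Phi(A)$.*

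Each subroutine has a prescribed limit on its number of steps. Its time bound thus holds whenever $0<(D_0)_{ii}\le A_{ii}$, even if $D_0$ fails to be a minorant. We prove the lemmas after the main theorem.

> **Batched reverse iterative sampling**
>
> $J\leftarrow\lceil\log_2(4n/\delta)\rceil$, $\ \beta\leftarrow\delta2^{-J/2}/(6J)$, $\ T\leftarrow[n]$, $\ p\leftarrow1$, $\ D\leftarrow I$.
>
> Repeat $J$ times:
> 1. Set $p\leftarrow p/2$ and $D\leftarrow D/2$.
> 2. Replace $T$ by a sample from $\mathrm{DPP}(I+L_T/p)$, using Lemma 10 with the minorant $D/p$.
> 3. Replace $D$ by the output of Lemma 11 for $L_T+pI$, given the minorant $D_T$.
> 4. If $pI$ has a lower price than $D$, set $D\leftarrow pI$.
>
> Return $T$.

**Proof of Theorem 1.** As long as no subroutine fails, $D\preceq L_T+pI$ at the start of each iteration. Step 1 preserves this inequality and multiplies the price by at most $\sqrt2$. Restriction to a subset also preserves it and does not increase the price. So both calls receive valid minorants.

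By Lemma 3, we can couple the sets produced in Step 2 with $T_1,\dots,T_J$. We count a disagreement as a failure of that call. Including one final call below, there are $2J+1$ calls. The probability of any failure is at most $\delta2^{-J/2}/2$.

We have $P(T_J\ne S)\le np_J\le\delta/4$. By (2), $\mathbb E\operatorname{tr}(L_S^{-1})\le n$, so $L_S\succeq p_JI$ except with probability $\delta/4$. When $T_J=S$ and $L_S\succeq p_JI$, the final $D$ satisfies $D/2\preceq L_S$. One call to Lemma 9, with the number of steps prescribed for this minorant, then gives $z$. (We skip the call if some $D_{ii}/2>L_{ii}$.) The total error probability is at most $\delta$.

*Running time.* Let $\Phi_j$ be the price of $D$ after $j$ iterations. Initially it is $\sum_ic_i\sqrt{1+L_{ii}}\le W$. Step 4 guarantees $\Phi_j\le2^{J/2}W$ on every run. All logarithms in the subroutines are therefore $O(\log(W/\delta))$, and the total expected time is $\tilde O\big(W+\sum_{j=1}^J\mathbb E\Phi_j\big)$.

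Runs with a failure contribute at most $W$ to each $\mathbb E\Phi_j$. On the other runs, Lemma 11 gives $\Phi_j\le\tilde O(1)\,\Phi(L_{T_j}+p_jI)$. By Lemma 3, $T_j\sim\mathrm{DPP}(B)$ for
$$B=\frac{L+p_jI}{1-p_j}\succ0,\qquad B_{ii}\le2L_{ii}+1.$$
The least price is unchanged when a matrix is multiplied by a positive scalar. So Theorem 4 gives
$$\mathbb E\,\Phi(L_{T_j}+p_jI)=\mathbb E\,\Phi(B_{T_j})\le12\gamma W.$$
Summing over $j$ completes the proof. ∎

### 5.1 Proof of Lemma 9

Minimize $f(z)=\frac12z^\top Az-b^\top z$ in the variables $D_0^{1/2}z$. In these variables $f$ is $1$-strongly convex, and its coordinate smoothness constants are $\ell_i=A_{ii}/(D_0)_{ii}$. Let $Z=\sum_i\sqrt{\ell_i}$. The accelerated method of [1] picks coordinate $i$ with probability $\sqrt{\ell_i}/Z$. After $t$ steps it satisfies
$$\mathbb Ef(z_t)-\min f\le O(1)\,e^{-\Omega(t/Z)}\,(f(0)-\min f).$$
Since $f(z)-\min f=\frac12\|z-A^{-1}b\|_A^2$, Markov's inequality shows that $O(Z\log\frac1{\zeta\beta})$ steps suffice.

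A step evaluates one partial derivative, mixes two vectors by a fixed invertible $2\times2$ matrix, and changes one coordinate of each. As in [20], we store the accumulated $2\times2$ matrix separately from the vectors. In the second input format we also store the products of $X_T$ with both vectors. A step on coordinate $i$ then costs $O(c_i)$, so the expected cost of a step is $O(\Phi_0/Z)$. ∎

### 5.2 Proof of Lemma 10

A *noisy copy* of a set $S\subseteq[m]$ is a vector $\sigma\in\{\pm1\}^m$ whose coordinates are independent given $S$. We take $P(\sigma_i=1)=3/4$ for $i\in S$ and $1/4$ otherwise. We generate enough noisy copies of one hidden sample to recover it by majority vote.

*One noisy copy.* Let $S$ have marginal kernel $K$. Put $M=K-I/2$, so that $\|M\|\le1/2$. Expanding in principal minors gives
$$P(\sigma)=2^{-m}\,\mathbb E\prod_i\Big(1+\sigma_i\big(\mathbf 1_{i\in S}-\tfrac12\big)\Big)=2^{-m}\det\big(I+M\operatorname{diag}(\sigma)\big).\tag{3}$$
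Let $h(t)=\operatorname{dist}(t,2\mathbb Z)$, applied coordinatewise. Draw $\theta$ uniformly from $[0,2)^m$ and solve
$$t=\theta-Mh(t).\tag{4}$$
The right side is a contraction in $t$ with factor $1/2$. Hence $t\mapsto t+Mh(t)$ is a bijection of $\mathbb R^m$. It commutes with translations by $2\mathbb Z^m$, so it induces a bijection of the torus $\mathbb R^m/2\mathbb Z^m$.

The torus consists of $2^m$ unit cubes, one for each slope vector $\sigma=h'(t)$. On the cube $\sigma$ the map is affine, with determinant $\det(I+M\operatorname{diag}(\sigma))>0$. By change of variables, the solution of (4), taken modulo $2$, has constant density (3) on that cube. It follows that $h'(t)$ is distributed as a noisy copy of $S$, and that $h(t)$ is uniform on $[0,1]^m$.

*Further copies.* Let $S\sim\mathrm{DPP}(A)$, and suppose that we have observed copies $\sigma^1,\dots,\sigma^l$. Let $\Omega$ be diagonal, with $\Omega_{ii}=3^{\sigma_i^1+\dots+\sigma_i^l}$. By Bayes' rule, the conditional law of $S$ is $\mathrm{DPP}(\Omega^{1/2}A\Omega^{1/2})$. The next copy can therefore be generated from (4) with
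$$M=\tfrac12I-\Omega^{-1/2}(A+\Omega^{-1})^{-1}\Omega^{-1/2}.$$
By Hoeffding's inequality, the coordinatewise majority of $N=\lceil8\ln(3m/\beta)\rceil$ copies identifies $S$ except with probability $\beta/3$.

*Implementation.* The matrix $A+\Omega^{-1}$ has the minorant $D_0+\Omega^{-1}$, whose price is at most $\Phi_0$. Since $A+\Omega^{-1}\succeq\Omega^{-1}$, one call to Lemma 9 computes $Mv$ with Euclidean error at most $\zeta\|v\|$.

Put $\eta=\beta/(6mN)$ and $\zeta=\eta/(4\sqrt m)$. Iterate (4) starting from $t=\theta$. Because $\|h(t)\|\le\sqrt m$, the error after $l$ iterations is at most $2^{-l}\sqrt m+2\zeta\sqrt m$. This is at most $\eta$ after $O(\log(m/\beta))$ iterations.

The computed slopes are then correct unless a coordinate of the exact solution lies within $\eta$ of an integer. By uniformity of $h(t)$, this has probability at most $2m\eta$ for each copy, and at most $\beta/3$ in total. We divide the remaining failure probability $\beta/3$ among the $O(\log^2(m/\beta))$ calls to Lemma 9. ∎

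### 5.3 Proof of Lemma 11

Rescale $A$ to have unit diagonal, which does not change prices. Then $D_0\succeq\Phi_0^{-2}I$, so $\Phi_0^{-2}I\preceq A\preceq mI$. Let $D^*$ be a minorant of least price $\Phi^*=\Phi(A)$. Let $q$ be the least even integer with $q\ge\max(2,\log_2m)$.

Start from $D=I$, which need not be a minorant. For the current $D$, define
$$M=D^{1/2}A^{-1}D^{1/2},\qquad\rho_i=(M^q)_{ii},\qquad\rho=\operatorname{tr}M^q,\qquad u_i=c_i/\sqrt{D_{ii}}.$$
Repeat the following pass.

1. Compute estimates $\tilde\rho_i\in[\rho_i/2,\,2\rho_i]$.
2. If $\sum_i\tilde\rho_i\le2\cdot4^q$, return $D/8$.
3. Put $w_i=\tilde\rho_i/\sum_l\tilde\rho_l$ and sort the indices by decreasing $w_i/u_i$. Let $H$ be the shortest prefix with $\sum_{i\in H}w_i\ge1/16$. Halve $D_{ii}$ for every $i\in H$.

Assume for now that all estimates are correct. At termination $\rho\le4^{q+1}$, so $\|M\|\le8$ and $D/8\preceq A$.

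*Number of passes.* The set $H$ satisfies $\sum_{i\in H}\rho_i\ge\rho/64$. The update replaces $M$ by $F^{1/2}MF^{1/2}$, where $F$ is diagonal with entries $1/2$ on $H$ and $1$ elsewhere. The Lieb–Thirring inequality [22] gives
$$\operatorname{tr}\big[(F^{1/2}MF^{1/2})^q\big]\le\operatorname{tr}(F^qM^q)\le(1-1/128)\rho.$$
Initially $\rho\le m\Phi_0^{2q}$. So there are at most $N=O(\log^2 2\Phi_0)$ passes. We impose this limit even if an estimate is wrong, and return $D/8$ when it is reached.

*Price.* Put $G=D^*D^{-1}$. Since $D^*\preceq A$, we have $G^{1/2}MG^{1/2}\preceq I$, and hence $M^{1/2}GM^{1/2}\preceq I$. In a pass that does not terminate, $\rho\ge4^q$. Hölder's inequality then gives
$$\sum_i\rho_iG_{ii}=\operatorname{tr}(M^qG)\le\operatorname{tr}M^{q-1}\le m^{1/q}\rho^{1-1/q}\le\rho/2.$$
The indices with $G_{ii}\le1$ thus carry at least half of $\rho$, so their $w_i$ sum to at least $1/8$. They have $D_{ii}\ge D^*_{ii}$, so their $u_i$ sum to at most $\Phi^*$. Among them, those with $w_i/u_i<1/(16\Phi^*)$ have total weight at most $1/16$.

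The indices with $w_i/u_i\ge1/(16\Phi^*)$ therefore form a prefix of weight at least $1/16$. This prefix contains $H$, and so $\sum_{i\in H}u_i\le16\Phi^*$. Each pass increases $\sum_iu_i$ by at most $16(\sqrt2-1)\Phi^*\le7\Phi^*$. The initial sum is $\sum_ic_i\le\Phi^*$. The returned price is at most $\sqrt8\,(1+7N)\Phi^*$.

*Estimates.* For a standard Gaussian vector $g$, the coordinate $(M^{q/2}g)_i$ is a centered Gaussian with variance $\rho_i$. Average its square over $O(\log(mN/\beta))$ fresh vectors in each pass. By the chi-squared tail bound, with probability at least $1-\beta/2$, all the averages are within a factor $3/2$ of $\rho_i$ and all the vectors have norm at most $(mN/\beta)^{O(1)}$.

Computing $M^{q/2}g$ takes $q/2$ calls to Lemma 9, always with the original minorant $D_0$. Throughout the procedure,
$$(2^{-N}/m)\,I\preceq M\preceq\Phi_0^2I,$$
so $\rho_i\ge(2^{-N}/m)^q$. An accuracy with $\log(1/\zeta)=O(qN+\log(1/\beta))$ thus makes the error in coordinate $i$ of each computed vector at most $\sqrt{\rho_i}/100$. This gives the factor $2$ required in Step 1. There are $\log^{O(1)}(\Phi_0/\beta)$ calls, and we divide the remaining failure probability $\beta/2$ among them. ∎

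## 6 Conclusions

Every determinantal process $\mathrm{DPP}(L)$ with a real positive semidefinite kernel of bounded entries can be sampled in nearly linear time, and the sampled regression problem can be solved within the same bound. Expectation formulas for the inverse of a sampled matrix were used in [11] to control the variance of an estimator. In the stronger form of Theorem 4, they also control the cost of producing the sample.

Our running time grows linearly with the diagonal of $L$. It therefore does not improve on matrix multiplication for size $d$ volume sampling of a general dense matrix. Removing the dependence on the diagonal altogether would give an equally fast test for numerical singularity, but a smaller power may be possible. We have also not treated fixed sample sizes below the rank, complex kernels or rounding errors. Finally, the logarithmic factors are large, mainly because of Lemma 11. It would be useful to know whether the diagonal of the sampled inverse, suitably rescaled, can replace that search.
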